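\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[top=0.8in,bottom=1in,left=1in,right=1in]{geometry}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kb}{k_{\rm br}}
\newcommand{\Eb}{\mathcal{E}_{\rm br}}

\begin{document}
\title{A Capacity Criterion and Critical Dimension Four for\\ Adaptive Synchronization in Diffusively Coupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the geometry of a network limits the adaptive law that raises each link weight in proportion to the squared output error across the link. We consider finite or infinite graphs of bounded degree, possibly nonidentical nonlinear nodes with a common symmetric positive definite high-frequency gain, and solutions with uniformly bounded outputs and output drifts. We first bound the time-averaged squared error on a link by a capacity associated with the $4$-Laplacian. The bound is attained, up to a logarithmic factor, on a bridge joining two copies of any such graph. All these solutions synchronize in time average across the bridge, or with a single leader, if and only if the graph is $4$-parabolic. Over connected subgraphs of $\Z^d$, the worst-case averaged error at time $T$ has exact order $T^{-(4-d)/6}$ for $d\le3$ and $(\log T)^{-2}$ for $d=4$, and does not decay for $d\ge5$. We next determine the worst-case overall disagreement on every finite graph of bounded degree within constant factors. Finally, we show that four is also the critical dimension for time-averaged local homogenization of bounded classical solutions of reaction-diffusion PDEs on arbitrary smooth domains.
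\end{abstract}

\section{Introduction}

Diffusive coupling synchronizes a network when the link weights are large enough, but how large they must be depends on the whole graph. Adaptation is attractive because it dispenses with this knowledge: each link raises its own weight until the error across it disappears. This matters most in very large networks, and so one would like to know what adaptation achieves as the network grows.

The link-based update law goes back to \cite{delellis}; see \cite{yu,sun} for further developments. In \cite{shafi}, Shafi and Arcak proved output synchronization of identical nodes under partial-state coupling and introduced a PDE version of the law. They also observed, in a simulation of bistable nodes on a barbell graph, that the bottleneck acquired the largest weight. Their Lyapunov function sums over the entire network and compares the weights with a constant of order $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity. The resulting bounds deteriorate with size and give no information on infinite networks. The scale-free protocols in \cite{stoorvogel} and the funnel coupling in \cite{lee} achieve prescribed error levels on finite graphs, but with different feedback laws. Limitations that depend on spatial dimension are known for static linear feedback under noise \cite{bamieh}. To our knowledge, none has been established for the law in \cite{delellis,shafi}.

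In this paper, we show that the worst-case performance of this law is governed by the $4$-Laplacian of the graph. We assume bounded degrees, a symmetric positive definite high-frequency gain, and uniformly bounded outputs and output drifts, and we measure errors by time averages. The nodes need not be identical or satisfy a Jacobian inequality. Theorem~\ref{upper} bounds the error on each link by a capacity, with a constant that does not depend on the size of the graph. Theorem~\ref{lower} gives lower bounds on barbells that match up to a logarithmic factor in general, and up to constants for lattices. As a consequence, the law is guaranteed to synchronize two bridged copies of an infinite graph, or to make one copy follow a leader, exactly when the graph is $4$-parabolic. For $\Z^d$ this means $d\le4$. The failure in higher dimensions occurs for the identical bistable nodes simulated in \cite{shafi}. For these nodes on two planar grids of $N$ nodes each, started at opposite equilibria, the final bottleneck weight has order $N^{4/3}$, although a constant weight of order $N\log N$ would suffice. Theorem~\ref{finite} determines the worst-case overall disagreement on every finite graph, and Theorem~\ref{pde} treats the PDE.

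Several of our tools have precedents. The quartic coercivity of diffusion equations whose coefficient accumulates the squared gradient underlies the existence theory in \cite{gordeziani,laptev}. The use of a local energy balance to prove time-averaged convergence on unbounded domains follows Gallay and Slijep\v{c}evi\'c \cite{gallay}, whose systems have critical dimension two. Parabolicity of order $p$ for networks is studied in \cite{yamasaki,maeda}, and nonlinear spectral gaps are used in \cite{gan} for a different consensus dynamics. The energy balance alone does not give the correct rates here. To obtain them, we use the fact that the cube of a weight records the squared current through its link, and we bound this current one frequency at a time. This step combines Kirchhoff's law with a sector inequality from the theory of Markov semigroups \cite{liskevich}.

\section{Compartmental ODEs}

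Consider a connected undirected graph $\G$, finite or countably infinite, with at least two nodes. We write $j\sim i$ for neighbors, and study the closed-loop system:
\begin{eqnarray}
\dot x_i&=&f_i(t,x_i)+B\sum_{j\sim i}k_{ij}\,(y_j-y_i),\qquad y_i=Cx_i,\label{sys}\\
\dot k_{ij}&=&\gamma_{ij}\,|y_i-y_j|^2,\label{update}
\end{eqnarray}
where $x_i\in\R^n$, $y_i\in\R^p$, $k_{ij}=k_{ji}$ and $\gamma_{ij}=\gamma_{ji}$. Solutions are continuously differentiable and defined for all $t\ge0$. With the high-frequency gain $M:=CB$ and the output drift $g_i(t):=Cf_i(t,x_i(t))$, the outputs satisfy:
\begin{equation}\label{out}
\dot y_i=g_i+M\sum_{j\sim i}k_{ij}\,(y_j-y_i).
\end{equation}

\begin{assumption}\label{A}
There is a constant $b\ge1$ such that every node has at most $b$ neighbors, $M$ is symmetric with eigenvalues in $[1/b,b]$, every link has $\gamma_{ij}\in[1/b,b]$ and $k_{ij}(0)\in[0,b]$, and
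\[
|y_i(t)|\le b,\qquad |g_i(t)|\le b\qquad\mbox{for all $i$ and all $t\ge0$.}
\]
\end{assumption}

The condition $PB=C^T$, $P=P^T>0$, of \cite{shafi} gives $M=B^TPB$, which is symmetric positive definite when $B$ has full column rank. Boundedness of solutions is also a hypothesis in \cite{shafi}; we return to it in Remark~\ref{states}. Below, $K$ and $\kappa$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $b$ and $p$.

For a link $e=\{i,j\}$ with a fixed orientation, let $\nabla_eh:=h_i-h_j$ and $\bar h_e:=(h_i+h_j)/2$. For any two nodes, define:
\begin{equation}
\E_{ij}(T):=\frac1T\int_0^T|y_i(t)-y_j(t)|^2dt.
\end{equation}
A solution \emph{synchronizes in time average} if $\E_{ij}(T)\to0$ for all $i,j$. On a link,
\begin{equation}\label{kE}
k_e(T)=k_e(0)+\gamma_eT\E_e(T),
\end{equation}
so an estimate of the error is also an estimate of the weight.

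We define the \emph{capacity of a node $a$ at time $T$} as:
\begin{equation}\label{cap}
c_T(a):=\inf_\eta\Theta_T(\eta),\qquad \Theta_T(\eta):=\sum_e|\nabla_e\eta|^4+\frac1T\,\#\{i:\eta_i\ne0\},
\end{equation}
where $\eta$ ranges over the finitely supported functions on the nodes with $0\le\eta\le1$ and $\eta_a=1$. As $T\to\infty$, $c_T(a)$ decreases to the usual $4$-capacity $c_\infty(a)=\inf_\eta\sum_e|\nabla_e\eta|^4$. The graph is \emph{$4$-parabolic} if $c_\infty(a)=0$. This property does not depend on $a$, because $\eta_a=1$ and $\sum_e|\nabla_e\eta|^4\to0$ force $\eta_i\to1$ at every node. The lattice $\Z^d$ is $4$-parabolic exactly when $d\le4$ \cite{maeda}. Finally, let:
\begin{equation}
\omega_d(T):=\left\{\begin{array}{ll}T^{-(4-d)/6}&\mbox{if } d<4\\ (\log T)^{-2}&\mbox{if } d=4\\ 1&\mbox{if } d>4.\end{array}\right.
\end{equation}

\begin{theorem}\label{upper}
Suppose a solution of (\ref{update})-(\ref{out}) satisfies Assumption~\ref{A}. Let $e_0$ be a link with endpoint $a$, and let $T\ge2$. Then:
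\begin{equation}\label{main}
\E_{e_0}(T)\le K\min\left\{c_T(a)^{1/2},\ c_T(a)^{2/3}(\log T)^{1/3}\right\}.
\end{equation}
If, for some $v,d>0$ and all $R\ge1$, at most $vR^d$ nodes lie within distance $R$ of $a$, then:
\begin{equation}\label{rate}
\E_{e_0}(T)\le K\omega_d(T),
\end{equation}
where $K$ also depends on $v$ and $d$. \hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{upper}:}
The update law gives $0\le\dot k_e\le K$ and the two identities:
\begin{equation}\label{ids}
\int_0^Tk_e|\nabla_ey|^2dt=\frac{k_e(T)^2-k_e(0)^2}{2\gamma_e},\qquad
\int_0^Tk_e^2|\nabla_ey|^2dt=\frac{k_e(T)^3-k_e(0)^3}{3\gamma_e}.
\end{equation}

\emph{Step 1: Local energy.} For a finitely supported $w\ge0$, (\ref{out}) yields:
\[
\frac12\frac{d}{dt}\sum_iw_iy_i^TM^{-1}y_i=\sum_iw_iy_i^TM^{-1}g_i-\sum_ek_e(\nabla_ey)^T(\bar w_e\nabla_ey+\bar y_e\nabla_ew).
\]
Integrating and using Assumption~\ref{A}, we get:
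\begin{equation}\label{balance}
\sum_e\bar w_e\int_0^Tk_e|\nabla_ey|^2dt\le KT\sum_iw_i+b\sum_e|\nabla_ew|\int_0^Tk_e|\nabla_ey|\,dt.
\end{equation}
By (\ref{ids}) and the Cauchy-Schwarz inequality, the last integral is at most $K\sqrt T\,k_e(T)^{3/2}$. We take $w=\eta^4$ with $\eta\ge0$, so that $|\nabla_ew|\le8\bar w_e^{3/4}|\nabla_e\eta|$, and obtain:
\[
\sum_e\bar w_ek_e(T)^2\le KT\sum_i\eta_i^4+K\sum_e\left(\bar w_ek_e(T)^2\right)^{3/4}\sqrt T\,|\nabla_e\eta|.
\]
Young's inequality then gives, for every finitely supported $\eta$ with $0\le\eta\le1$:
\begin{equation}\label{energy}
\sum_{e=\{i,j\}}(\eta_i^4+\eta_j^4)\,k_e(T)^2\le KT^2\Theta_T(\eta).
\end{equation}
Keeping only the term $e_0$ and using (\ref{kE}) proves the first bound in (\ref{main}).

\smallskip
\emph{Step 2: The current through one link when the weights are constant.} Let $\sigma_{ij}=\sigma_{ji}\ge0$ be constants and let $z_i$ be real, compactly supported $C^1$ functions of time. Put:
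\[
q_{ij}:=\sigma_{ij}(z_j-z_i),\qquad h_i:=\dot z_i-\sum_{j\sim i}q_{ij}.
\]
Let $0\le\psi\le w$ be finitely supported, with $\psi=1$ at both ends of $e_0$. Write $\Psi:=\sum_i\psi_i$ and $W:=\sum_iw_i$. Let $\beta_{ij}:=(1-w_j/w_i)_+$ if $w_i>0$, and $\beta_{ij}:=0$ otherwise. We claim that, for $1<s\le2$ and with $\|\cdot\|$ the norm of $L^2(\R)$:
\begin{equation}\label{frozen}
\|q_{e_0}\|\le\sum_e|\nabla_e\psi|\,\|q_e\|+\frac{2\Psi^{1-1/s}}{\sqrt{s-1}}\Bigg(\sum_iw_i\Big[\|h_i\|+\sum_{j\sim i}\beta_{ij}\|q_{ij}\|\Big]^s\Bigg)^{1/s}.
\end{equation}

Denote Fourier transforms by capital letters. At a fixed frequency we have $\lambda Z_i=H_i+\sum_jQ_{ij}$, with $\lambda$ purely imaginary. Let $e_0=\{a,a'\}$ and suppose $Z_a\neq Z_{a'}$. Multiply all $Z_i$ by one number of modulus one so that $Z_a-Z_{a'}>0$, and let $u_i$ be the resulting real parts. In the sum
\[
\sum_{i:\,u_i\ge u_a}\ \sum_{j\sim i}\min\{\psi_i,\psi_j\}\,\sigma_{ij}(u_i-u_j),
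\]
the terms with $u_j\ge u_a$ cancel in pairs. The other terms are nonnegative, and one of them equals $|Q_{e_0}|$. Since $\psi_i=\min\{\psi_i,\psi_j\}+(\psi_i-\psi_j)_+$, it follows that:
\begin{equation}\label{kirchhoff}
|Q_{e_0}|\le\sum_i\Big|\sum_{j\sim i}\min\{\psi_i,\psi_j\}Q_{ij}\Big|\le\sum_e|\nabla_e\psi||Q_e|+\sum_i\psi_i\left(|\lambda Z_i|+|H_i|\right).
\end{equation}
This also holds, trivially, when $Z_a=Z_{a'}$.

To estimate $\lambda Z$, let $|F|_s:=(\sum_iw_i|F_i|^s)^{1/s}$ and write the equation as:
\[
\lambda w_iZ_i+\sum_{j\sim i}\min\{w_i,w_j\}\sigma_{ij}(Z_i-Z_j)=w_i\Big(H_i+\sum_{j\sim i}\beta_{ij}Q_{ij}\Big).
\]
We multiply by $|Z_i|^{s-2}\overline{Z_i}$, interpreted as zero when $Z_i=0$, and sum over $i$. With $F_i:=|H_i|+\sum_j\beta_{ij}|Q_{ij}|$, H\"older's inequality gives:
\begin{equation}\label{resolvent}
\left|\lambda|Z|_s^s+\Xi\right|\le|F|_s|Z|_s^{s-1},
\end{equation}
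where $\Xi$ is a nonnegative combination of the numbers $(Z_i-Z_j)(|Z_i|^{s-2}\overline{Z_i}-|Z_j|^{s-2}\overline{Z_j})$. Differentiation along the segment $\zeta=Z_j+\tau(Z_i-Z_j)$ shows that such a number equals:
\[
\int_0^1|\zeta|^{s-2}\left[(s-1)\alpha_1^2+\alpha_2^2+\sqrt{-1}\,(s-2)\alpha_1\alpha_2\right]d\tau,
\]
where $\alpha_1$ and $\alpha_2$ are the real and imaginary parts of $(Z_i-Z_j)\overline\zeta/|\zeta|$. The integral converges because $s>1$. Since $(s-1)\alpha_1^2+\alpha_2^2\ge2\sqrt{s-1}\,|\alpha_1\alpha_2|$, the number $\Xi$ lies in the sector around the positive real axis whose half-angle $\vartheta$ satisfies $\tan\vartheta=(2-s)/(2\sqrt{s-1})$. This is the sector inequality of \cite{liskevich}. The distance from an imaginary number $\mu$ to this sector is $|\mu|\cos\vartheta$, and $\cos\vartheta=2\sqrt{s-1}/s\ge\sqrt{s-1}$. Thus, (\ref{resolvent}) implies:
\[
|\lambda Z|_s\le\frac{|F|_s}{\sqrt{s-1}}.
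\]
By H\"older's inequality and $\psi\le w$, the last sum in (\ref{kirchhoff}) is at most $2\Psi^{1-1/s}|F|_s/\sqrt{s-1}$. We now take $L^2$ norms in frequency. Minkowski's inequality in $L^{2/s}$ gives $\|\,|F|_s\|\le(\sum_iw_i\|F_i\|^s)^{1/s}$, and Plancherel's Theorem proves (\ref{frozen}).

\smallskip
\emph{Step 3: Freezing the adaptive weights.} Let $u_i$ be the component of $y_i$ along a unit eigenvector of $M$ with eigenvalue $m$. Fix a $C^1$ function $\chi$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. For $\nu=1,\cdots,\lceil T\rceil-1$, we apply (\ref{frozen}) with:
\[
z_i(t)=\chi(t-\nu)u_i(t),\qquad \sigma_e=mk_e(\nu).
\]
On $I_\nu:=[\nu-1,\nu+2]\subset[0,2T]$ we have $|k_e(t)-k_e(\nu)|\le K$. Therefore, (\ref{out}) and the degree bound give:
\[
\|h_i\|\le K,\qquad \|q_e\|\le K\left(1+\|k_e\nabla_ey\|_{L^2(I_\nu)}\right),\qquad \|k_{e_0}\nabla_{e_0}u\|_{L^2(\nu,\nu+1)}\le K\left(1+\|q_{e_0}\|\right).
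\]
Let $\ell_e:=k_e(2T)^{3/2}$. The intervals $I_\nu$ have bounded overlap, so (\ref{ids}) shows that the $\ell^2$ norm of $\|q_e\|$ over $\nu$ is at most $K(\sqrt T+\ell_e)$. We take $\ell^2$ norms over $\nu$ in (\ref{frozen}), use Minkowski's inequality in $\ell^{2/s}$, and sum over an orthonormal eigenbasis of $M$. Using (\ref{ids}) for $e_0$ and $k_{e_0}(1)\le K$, we obtain:
\begin{equation}\label{current}
k_{e_0}(T)^{3/2}\le K\sum_e|\nabla_e\psi|\,\ell_e+\frac{K\Psi^{1-1/s}}{\sqrt{s-1}}\Bigg(T^{s/2}W+\sum_i\sum_{j\sim i}w_i\beta_{ij}^s\ell_{ij}^s\Bigg)^{1/s}.
\end{equation}
Here the terms $\sqrt T(1+\sum_e|\nabla_e\psi|)\le K\sqrt T\,\Psi$ have been absorbed, using $1\le\Psi\le W$.

\smallskip
\emph{Step 4: The second bound in (\ref{main}).} Let $\eta$ be admissible in (\ref{cap}), and write $\Theta=\Theta_T(\eta)$. Since $\E_{e_0}\le4b^2$, we may assume $\Theta<4^{-4}$. Then $\eta\ge3/4$ at both ends of $e_0$, and we can take:
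\begin{equation}\label{psi}
\psi:=\min\{1,(4\eta-2)_+\}.
\end{equation}
We have $1\le\Psi\le T\Theta\le T$ and $|\nabla_e\psi|\le4|\nabla_e\eta|$. Every link with $\nabla_e\psi\ne0$ has an endpoint where $\eta>1/2$. H\"older's inequality and (\ref{energy}) at time $2T$ thus give:
\begin{equation}\label{first}
\sum_e|\nabla_e\psi|\,\ell_e\le K\Theta^{1/4}(T^2\Theta)^{3/4}=KT^{3/2}\Theta.
\end{equation}
Choose $w=\psi$ and $s=1+1/(1+\log T)$. Because $\ell_e\le KT^{3/2}$, the numbers $\Psi^{1-1/s}$, $T^{s-1}$ and $\ell_e^{s-1}$ are all at most $K$. Moreover, $w_i\beta_{ij}^s\le(\psi_i-\psi_j)_+$. The expression in parentheses in (\ref{current}) is therefore at most $KT^{3/2}\Theta$. Since $T^{3/2}\Theta\ge1$, we conclude that:
\[
k_{e_0}(T)^{3/2}\le KT^{3/2}\Theta\sqrt{\log T}.
\]
Using (\ref{kE}) and minimizing over $\eta$ completes the proof of (\ref{main}).

\smallskip
\emph{Step 5: Polynomial growth.} There is nothing to prove for $d>4$. Let $R=T^{1/4}$ and let $r_i$ be the distance from $i$ to the nearer end of $e_0$. Take $s=4/3$ and $w_i=4(1-r_i/R)_+^2$. Then $W\le KR^d$. Where $w_i>0$ we have $\beta_{ij}\le4/(R\sqrt{w_i})$, and hence $w_i\beta_{ij}^{4/3}\le KR^{-4/3}$. Inequality (\ref{energy}) at time $2T$, with $\eta_i=(1-r_i/(2R))_+$, shows that $\sum\ell_e^{4/3}\le KTR^d$, where the sum runs over the links that meet the support of $w$. The expression in parentheses in (\ref{current}) is now at most $KT^{2/3}R^d$, so:
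\begin{equation}\label{two}
k_{e_0}(T)^{3/2}\le K\sum_e|\nabla_e\psi|\,\ell_e+K\Psi^{1/4}T^{1/2}R^{3d/4}.
\end{equation}
For $d<4$, take $\psi=w/4$. By H\"older's inequality, the first term is at most $KR^{-1}R^{d/4}(TR^d)^{3/4}=KT^{1/2}R^d$, and so is the second. Thus $k_{e_0}(T)\le KT^{(d+2)/6}$, which gives (\ref{rate}).

For $d=4$, we may assume that $T$ is large. Let $\eta_i=(1-2\log(1+r_i)/\log R)_+$. Its support lies in $\{r_i<\sqrt R\}$ and has at most $K\sqrt T$ nodes. Summing over dyadic shells, we find:
\[
\sum_e|\nabla_e\eta|^4\le\frac{K}{(\log R)^4}\sum_{r_i<\sqrt R}(1+r_i)^{-4}\le\frac{K}{(\log T)^3}.
\]
Define $\psi$ by (\ref{psi}), and note that $\psi\le w$ when $R\ge4$. Then (\ref{first}) and (\ref{two}) give $k_{e_0}(T)^{3/2}\le KT^{3/2}(\log T)^{-3}+KT^{11/8}$, which proves (\ref{rate}). \hfill$\Box$

\medskip
We next show that bottlenecks attain these bounds. Given $\G$ and a node $a$, form the \emph{barbell} by taking two copies of $\G$ and joining the two copies of $a$ with a bridge. The capacity of $a$ in the barbell lies between $c_T(a)$ and $2c_T(a)$, as one sees by restricting or reflecting $\eta$. On the barbell, consider scalar nodes with $B=C=1$, $\gamma_e=1$ and $k_e(0)=0$, where:
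\begin{equation}\label{setup}
\begin{array}{lll}
f_i(x)=f(x),& x_i(0)=1&\mbox{on the first copy,}\\
f_i(x)=-f(-x),& x_i(0)=-1&\mbox{on the second copy.}
\end{array}
\end{equation}
The choice $f(x)=1-x$ gives two groups with different set points. The choice $f(x)=x-x^3$ gives the identical bistable nodes of \cite{shafi}. We denote the weight and the averaged error on the bridge by $\kb$ and $\Eb$.

\begin{theorem}\label{lower}
Suppose the degrees in $\G$ are at most $b$. For both choices of $f$, the barbell system (\ref{sys}), (\ref{update}), (\ref{setup}) has a global solution with $|x_i(t)|\le1$, and the following hold for $T\ge2$:
\begin{itemize}
\item[(a)] If $f(x)=1-x$, then $\Eb(T)\ge\kappa\,c_T(a)^{2/3}$.
\item[(b)] If $f(x)=x-x^3$, then $\Eb(T)\ge\kappa\,c_\infty(a)^{2/3}$.
\item[(c)] If $f(x)=x-x^3$, $\G$ is the grid $\{0,\cdots,L\}^d$ with $2\le L\le\infty$, and $a=0$, then $\Eb(T)\ge\kappa\,\omega_d(T)$ for $T\le L^4$, where $\kappa$ depends only on $d$. \hfill$\Box$
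\end{itemize}
\end{theorem}

\noindent{\bf Proof of Theorem \ref{lower}:}
The system is a locally Lipschitz ODE on the space of bounded sequences $(x,k)$. By uniqueness, the states on the two copies are opposite and the weights are equal. From now on, sums run over the first copy, where:
\begin{equation}\label{half}
\dot x_i=f(x_i)+\sum_{j\sim i}k_{ij}(x_j-x_i)-q\,{\bf 1}_{\{i=a\}},\qquad q:=2\kb x_a,\qquad \dot k_{\rm br}=4x_a^2.
\end{equation}
Since $f(0)\ge0$, we can view (\ref{half}) as a linear system for $x$ with a nonnegative input and a matrix whose off-diagonal entries are nonnegative. On compact time intervals this matrix is bounded on both $\ell^\infty$ and $\ell^1$. Hence $x_i>0$. Since $f(1)=0$, the variable $z:=1-x$ solves a system of the same type, with $z(0)=0$ and input $q\,{\bf 1}_{\{i=a\}}$. Thus $z\ge0$, and $z$ is continuously differentiable with values in $\ell^1$. In particular $\dot k_e\le4$, and the solution is global.

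By (\ref{ids}), $\int_0^Tq^2dt=\kb(T)^3/3$, and so $\int_0^Tq\,dt\le T^2\Eb^{3/2}$, where $\Eb=\Eb(T)$. Summing the equations for $z_i$, first as they stand and then after multiplication by $z_i$, we get:
\begin{eqnarray}
\sum_iz_i(T)+\int_0^T\sum_if(x_i)\,dt&=&\int_0^Tq\,dt,\label{mass}\\
\frac12\sum_iz_i(T)^2+\frac12\sum_ek_e(T)^2+\int_0^T\sum_iz_if(x_i)\,dt&=&\int_0^Tqz_a\,dt.\label{en2}
\end{eqnarray}
Define $\rho_i:=(\frac1T\int_0^Tx_i^2dt)^{1/2}\in[0,1]$. The triangle inequality in $L^2(0,T)$ gives $|\nabla_e\rho|^2\le k_e(T)/T$. Since $f\ge0$ on $[0,1]$, it follows from (\ref{en2}) that:
\begin{equation}\label{rho}
\sum_e|\nabla_e\rho|^4\le\frac1{T^2}\sum_ek_e(T)^2\le2\Eb^{3/2}.
\end{equation}
We also have $\rho_a=\frac12\Eb^{1/2}$ and, by Jensen's inequality, $1-\rho_i\le\frac1T\int_0^Tz_i\,dt$.

To prove (a) and (b), we may assume $\Eb\le1$, because $c_T(a)\le b+1$. The function $\eta:=\min\{1,(3-4\rho)_+\}$ then has $\eta_a=1$. It vanishes where $\rho\ge3/4$, so:
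\[
\sum_e|\nabla_e\eta|^4\le512\,\Eb^{3/2},\qquad \#\{i:\eta_i\ne0\}\le\frac4T\int_0^T\sum_iz_i\,dt<\infty.
\]
This proves (b). In case (a) we have $f(x_i)=z_i$, and (\ref{mass}) bounds the size of the support by $4T\Eb^{3/2}$. Hence $c_T(a)\le516\,\Eb^{3/2}$.

For (c), we use the instability of $x=0$ to show that $\rho$ cannot be small on a large region. Let $\phi$ be finitely supported with $\phi_a=0$. The inequality $\phi_i^2x_j/x_i+\phi_j^2x_i/x_j\ge2\phi_i\phi_j$, a discrete form of Picone's inequality, gives:
\[
\frac{d}{dt}\sum_i\phi_i^2\log x_i\ge\sum_i\phi_i^2(1-x_i^2)-\sum_ek_e|\nabla_e\phi|^2.
\]
Since $\log x_i(0)=0\ge\log x_i(T)$, integration yields:
\begin{equation}\label{stab}
\sum_i\phi_i^2\le\sum_i\phi_i^2\rho_i^2+\sum_ek_e(T)|\nabla_e\phi|^2.
\end{equation}
Let $R=\lceil T^{1/4}\rceil$, so that $2\le R\le L$. Let $S_\nu$ be the set of nodes whose coordinates sum to $\nu$, and define:
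\[
\Sigma:=\sum_{\nu=1}^R\nu^{-(d-1)/3}\ge\max\{1,R^{(4-d)/3}\}.
\]
As in \cite{levin}, consider the P\'olya urn path, which starts at $0$ and, from $i\in S_\nu$, increases the $m$th coordinate with probability $(i_m+1)/(\nu+d)$. By induction, its position after $\nu\le R$ steps is uniform on $S_\nu$. The probabilities $\pi_e$ of traversing the links between $S_{\nu-1}$ and $S_\nu$ therefore sum to one and are at most $1/\#S_\nu\le K\nu^{1-d}$. Thus $\sum_e\pi_e^{4/3}\le K\Sigma$ over the first $R$ steps. By H\"older's inequality and (\ref{rho}), the mean of $\rho$ over $S_\nu$, $\nu\le R$, is at most:
\[
\rho_a+\sum_e\pi_e|\nabla_e\rho|\le\Eb^{1/2}+K\Sigma^{3/4}\Eb^{3/8}.
\]
Now take $\phi=(\min\{\nu,R-\nu\})_+/R$ on $S_\nu$. Then $\sum_i\phi_i^2\ge\kappa R^d$ and $\sum_e|\nabla_e\phi|^4\le KR^{d-4}$. We divide (\ref{stab}) by $\sum_i\phi_i^2$ and use $\rho^2\le\rho$, the Cauchy-Schwarz inequality and (\ref{rho}):
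\[
1\le\Eb^{1/2}+K\Sigma^{3/4}\Eb^{3/8}+KTR^{-2-d/2}\Eb^{3/4}.
\]
Since $TR^{-2-d/2}\le R^{2-d/2}\le\Sigma^{3/2}$, each term on the right is at most a constant times a positive power of $\Sigma^2\Eb$. Hence $\Eb\ge\kappa\Sigma^{-2}\ge\kappa\,\omega_d(T)$. \hfill$\Box$

\medskip
The two theorems combine into an exact criterion. By a \emph{leader attached to $a$} we mean one additional node $o$ whose own equation has no coupling term. Node $a$ receives the term $Bk_{ao}(y_o-y_a)$, and $k_{ao}$ obeys (\ref{update}).

\begin{corollary}\label{iff}
For a connected graph $\G$ of bounded degree and a node $a$, the following are equivalent:
\begin{itemize}
\item[(i)] $\G$ is $4$-parabolic.
\item[(ii)] On the barbell, every solution that satisfies Assumption~\ref{A} synchronizes in time average.
\item[(iii)] On $\G$ with a leader attached to $a$, every solution that satisfies Assumption~\ref{A} synchronizes in time average.
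\end{itemize}
If (i) holds, the same conclusion holds on $\G$ alone. If (i) fails, then (ii) and (iii) fail for identical nodes with $f(x)=x-x^3$. Furthermore, for fixed $p$, $d$ and $b\ge2d$, the supremum of $\E_e(T)$ over all connected subgraphs of $\Z^d$, all links, and all solutions satisfying Assumption~\ref{A} lies between two positive multiples of $\omega_d(T)$ for $T\ge2$. \hfill$\Box$
\end{corollary}

\noindent{\bf Proof of Corollary \ref{iff}:}
If (i) holds, then both $\G$ and the barbell are $4$-parabolic. By (\ref{main}), $\E_e(T)\to0$ on every link, and the triangle inequality for $\E_{ij}^{1/2}$ extends this to every pair. With a leader, place $y_i-y_o$ on the first copy of the barbell and $y_o-y_i$ on the second. These signals solve (\ref{update})-(\ref{out}) with bridge weight $k_{ao}/2$, bridge adaptation gain $\gamma_{ao}/8$ and bounded drifts, so Theorem~\ref{upper} applies again.

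If (i) fails, Theorem~\ref{lower}(b) contradicts (ii). It also contradicts (iii), since (\ref{half}) describes a leader at the equilibrium $x_o=0$, with $k_{ao}=2\kb$ and $\gamma_{ao}=8$.

Finally, (\ref{rate}) holds with $v=3^d$ on every connected subgraph of $\Z^d$. The barbell in Theorem~\ref{lower}(c) with $L=\infty$ is such a subgraph, consisting of two opposite orthants joined at their corners. For $p>1$, append output components that are identically zero. \hfill$\Box$

\medskip
The converse in Corollary~\ref{iff} uses a bridge or a leader. We do not decide whether all solutions synchronize on the full lattice $\Z^d$, $d\ge5$, without a leader. We also leave open whether the logarithmic factor in (\ref{main}) is needed.

On a finite graph with $N$ nodes, the disagreement of the network as a whole can be determined with no logarithmic loss and no special structure. Define:
\[
\D(T):=\frac1{N^2}\sum_{i,j}\E_{ij}(T)^{1/2},\qquad [h]:=\frac1{N^2}\sum_{i,j}|h_i-h_j|,\qquad
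\delta_T:=\max_{|h_i|\le1}\Big\{[h]-\frac TN\sum_e|\nabla_eh|^4\Big\}.
\]

\begin{theorem}\label{finite}
Let $\G$ be finite with degrees at most $b$, and let $T\ge1$. Every solution that satisfies Assumption~\ref{A} has $\D(T)\le K\delta_T$. Conversely, there exist set points $\alpha_i\in[-1,1]$, depending on $\G$ and $T$, such that the scalar system with $f_i(x)=\alpha_i-x$, $B=C=\gamma_e=1$, $x_i(0)=0$ and $k_e(0)=0$ has $|x_i(t)|\le1$ and $\D(T)\ge\kappa\delta_T$. \hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{finite}:}
Write $\D=\D(T)$ and $\tilde y_i:=y_i-\frac1N\sum_jy_j$, and note that $\int_0^T\sum_i|\tilde y_i|dt\le NT\D$. From (\ref{out}):
\begin{equation}\label{global}
\frac12\frac d{dt}\sum_i\tilde y_i^TM^{-1}\tilde y_i=\sum_i\tilde y_i^TM^{-1}g_i-\sum_ek_e|\nabla_ey|^2.
\end{equation}
Integrating and using (\ref{ids}) and (\ref{kE}), we get:
\begin{equation}\label{sumE}
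\frac TN\sum_e\E_e(T)^2\le K\left(\D+1/T\right).
\end{equation}
We pass from signals to scalars by a Gaussian projection. Let $(X_i)$ be a centered Gaussian vector with covariances $\frac1T\int_0^Ty_i^Ty_j\,dt$, and let $h_i$ be $X_i/(3b)$ truncated to $[-1,1]$. The event $|X_i-X_j|\ge\frac12\E_{ij}^{1/2}$ has probability above $0.6$, and $|X_i|>3b$ has probability at most $1/9$. Therefore, the expectations satisfy $\mathbb{E}\,[h]\ge\D/(18b)$ and $\mathbb{E}|\nabla_eh|^4\le\E_e^2$. For $\Lambda\ge1$, the definition of $\delta_T$ applied to $h/\Lambda$ gives:
\[
[h]\le\Lambda\delta_T+\Lambda^{-3}\frac TN\sum_e|\nabla_eh|^4.
\]
We take expectations, substitute (\ref{sumE}), and fix $\Lambda$ large enough to absorb $\D$. This gives $\D\le K(\delta_T+1/T)$. A function equal to a small multiple of $T^{-1/3}$ on $\lfloor N/2\rfloor$ nodes and zero elsewhere shows that $\delta_T\ge\kappa T^{-1/3}$, and the upper bound follows.

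For the converse, let $h$ attain $\delta_T$ and take $\alpha_i=\frac1N\sum_j{\rm sign}(h_i-h_j)$. Then $\sum_i\alpha_i=0$ and $\sum_i\alpha_ih_i=N[h]/2$. The states remain in $[-1,1]$ and sum to zero, so (\ref{global}) gives $\sum_ek_e(T)^2\le2NT\D$. We multiply the $i$th equation by $(1-t/T)h_i$, sum over $i$, and integrate by parts in time:
\[
\frac{NT}4[h]=\sum_ih_i\int_0^T\Big(1-\frac tT+\frac1T\Big)x_i\,dt+\sum_e\nabla_eh\int_0^T\Big(1-\frac tT\Big)k_e\nabla_ex\,dt.
\]
By (\ref{ids}), the last integral is at most $\sqrt T\,k_e(T)^{3/2}$ in absolute value. H\"older's inequality then yields:
\[
\frac14[h]\le2\D+\Big(\frac TN\sum_e|\nabla_eh|^4\Big)^{1/4}(2\D)^{3/4}\le2\D+[h]^{1/4}(2\D)^{3/4},
\]
where the second step uses $\delta_T\ge0$. Hence $\D\ge\kappa[h]\ge\kappa\delta_T$. \hfill$\Box$

\medskip
On the grid $\{0,\cdots,L\}^d$, the Poincar\'e inequality $[h]\le KL(\frac1N\sum_e|\nabla_eh|^4)^{1/4}$ and linear test functions show that $\delta_T$ has order $\min\{1,(L^4/T)^{1/3}\}$, with constants that depend on $d$. The worst-case time to reach a fixed small disagreement thus has order $L^4$ in every dimension.

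\begin{remark}\label{states}
The bounds on $y_i$ and $g_i$ in Assumption~\ref{A} can often be verified independently of the graph and of the weights. For FitzHugh-Nagumo nodes $\dot y=y-y^3/3-z$, $\dot z=\epsilon(y-z)$, $\epsilon>0$, coupled through $y$, every square $|y|,|z|\le Y$ with $Y\ge3$ is invariant.

Output estimates also give state estimates under a strict form of the hypothesis in \cite{shafi}. Suppose the nodes share a $C^1$ vector field with Jacobian $J$, that $PB=C^T$ with $P=P^T>0$, and that $PJ+J^TP\le\theta C^TC-\epsilon I$ on a compact convex set containing the states. The vector $\zeta=(I-BM^{-1}C)(x_i-x_j)$ lies in the kernel of $C$, and its equation contains no coupling term. The Mean Value Theorem gives $\frac d{dt}\zeta^TP\zeta\le-\epsilon|\zeta|^2+K|\zeta||y_i-y_j|$. Hence $\frac1T\int_0^T|x_i-x_j|^2dt\le K(\E_{ij}(T)+1/T)$, where $K$ now also depends on the node model. \hfill$\Box$
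\end{remark}

\begin{remark}
Assumption~\ref{A} does not imply convergence without time averaging, even on an infinite path. Label its nodes $\pm1,\pm2,\cdots$, with a bridge between $\pm1$, and take $B=C=\gamma_e=1$, $k_e(0)=0$. We prescribe $y$ as a sequence of pulses and define $f_i=g_i(t)$ by (\ref{out}). Given the current $\kb$, pick an integer $m\ge\max\{1,2\kb\}$. First apply $y_{\pm i}=\chi(t)(m+1-i)_+$, with $\int\chi^2dt=m^2$ and $\chi$ so small and slow that $|y_i|,|g_i|\le1$. This raises $m$ weights on each side to at least $m^2$ and leaves $\kb$ unchanged. Next apply $y_{\pm i}=\pm\chi(t)h_i$, where $\chi$ is now a fixed smooth pulse of unit height and duration. Take $h_1=1$ and $k_{i,i+1}(h_{i+1}-h_i)=(2\kb-i)_+$ for $i\le m$, using the weights at the start of the pulse, and keep $h$ constant beyond $m+1$. Then $1\le h_i\le2$, these weights produce a net current of at most one at each node, and they change by at most four during the pulse. Thus $g_i$ is bounded by an absolute constant, while the bridge error reaches two in every repetition. \hfill$\Box$
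\end{remark}

\begin{remark}
The threshold is a property of the law (\ref{update}). Suppose we use $\dot k_e=\gamma_ek_e|\nabla_ey|^2$ instead, with $k_e(0)\ge1/b$, under Assumption~\ref{A} and the growth condition of Theorem~\ref{upper} for any $d$. Then $\int_0^Tk_e|\nabla_ey|^2dt=(k_e(T)-k_e(0))/\gamma_e$ and $\int_0^Tk_e|\nabla_ey|dt\le K\sqrt T\,k_e(T)$. The weights are uniformly bounded on $[0,T]$, so (\ref{balance}) holds for the summable function $w_i=\exp(-\epsilon\,{\rm dist}(a,i)/\sqrt T)$, which has $|\nabla_ew|\le\epsilon\bar w_e/\sqrt T$. For small fixed $\epsilon$ the last term of (\ref{balance}) is absorbed, giving $k_{e_0}(T)\le KT^{1+d/2}$. Taking logarithms, we get $\E_{e_0}(T)\le K(\log T)/T$. \hfill$\Box$
\end{remark}

\begin{example}
Consider the bistable barbell in Theorem~\ref{lower}(c), with $d\le3$, finite $L$, and $N=(L+1)^d$ nodes in each half. We show that the final weight on the bridge satisfies:
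\begin{equation}\label{final}
\kappa L^{(2d+4)/3}\le\kb(\infty)\le KL^{(2d+4)/3}.
\end{equation}
The lower bound is Theorem~\ref{lower}(c) at $T=L^4$. For the upper bound, fix any $T$, let $\|\cdot\|$ be the norm of $L^2(0,T)$, and put $X=\max_i\|x_i\|$. Multiplying (\ref{half}) by $x_i$, summing and integrating, we get:
\[
\kb(T)^2+\sum_ek_e(T)^2\le2N+4NX^2.
\]
We apply the discrete Morrey inequality $\max_i|h_i-h_a|^4\le KL^{4-d}\sum_e|\nabla_eh|^4$ to $h_i=\|x_i\|$, for which $|\nabla_eh|^2\le k_e(T)$ and $h_a^2=\kb(T)/4$. This gives $X^4\le KL^4(1+X^2)$, and hence $X^2\le KL^4$. Next, the function
\[
U=\frac14\sum_i(1-x_i^2)^2+\frac12\sum_ek_e|\nabla_ex|^2+\kb x_a^2
\]
satisfies $U(0)=0$, $U\ge0$ and $\dot U\le-\sum_i\dot x_i^2+\sum_e\dot k_e+\dot k_{\rm br}$. Every weight is at most $4X^2$, so $\sum_i\|\dot x_i\|^2\le KNX^2$. Finally, $q=\sum_i(f(x_i)-\dot x_i)$ gives $\kb(T)^3=3\|q\|^2\le KN^2L^4$, which proves (\ref{final}).

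The same estimates bound the root mean square of the other weights by $KL^2$. For $d=2,3$ the bridge therefore stands out by a power of $L$, which quantifies the effect observed in \cite{shafi}. It also carries more weight than is needed. For $d=2$, (\ref{final}) has order $N^{4/3}$. The effective resistance between any two nodes of this barbell is $O(\log N)$, so $\lambda_2\ge\kappa/(N\log N)$. Since $f'\le1$, a constant weight $2/\lambda_2=O(N\log N)$ on every link synchronizes all initial states exponentially. \hfill$\Box$
\end{example}

\section{Reaction-Diffusion PDEs}

We now let $\Omega\subset\R^r$ be any connected open set with smooth boundary, bounded or not. The PDE version of the adaptation, introduced in \cite{shafi} for bounded domains, is:
\begin{equation}\label{rd}
\frac{\partial x}{\partial t}=f(t,\xi,x)+\sum_{\ell=1}^pB_\ell\nabla\cdot(k\nabla y_\ell),\qquad y=Cx,\qquad\frac{\partial k}{\partial t}=\gamma(\xi)|\nabla y|^2,
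\end{equation}
where $B_\ell$ are the columns of $B$, $|\nabla y|^2=\sum_\ell|\nabla y_\ell|^2$, and each $y_\ell$ satisfies the Neumann boundary condition. We consider global classical solutions for which, up to the boundary, $y$ is $C^1$ in $t$ and $C^2$ in $\xi$, and $k$ is $C^1$. Assumption~\ref{A} is read with points $\xi$ in place of nodes and links, with $g=Cf$, and without the degree bound.

\begin{theorem}\label{pde}
Suppose a classical solution of (\ref{rd}) satisfies Assumption~\ref{A}, and let $T\ge2$. For every ball $U$ of radius one:
\begin{equation}\label{grad}
\frac1T\int_0^T\!\!\int_{U\cap\Omega}|\nabla y|^2d\xi\,dt\le\left\{\begin{array}{ll}KT^{-(4-r)/8}&\mbox{if } r\le3\\ K(\log T)^{-3/2}&\mbox{if } r=4.\end{array}\right.
\end{equation}
If $r\le3$, $|\xi-\xi'|\le T^{1/4}$, and the closed ball of radius $|\xi-\xi'|$ around $\xi$ lies in $\Omega$, then:
\begin{equation}\label{point}
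\frac1T\int_0^T|y(t,\xi)-y(t,\xi')|^2dt\le K\left(\frac{|\xi-\xi'|}{T^{1/4}}\right)^{(4-r)/2}.
\end{equation}
The constants do not depend on $\Omega$. In contrast, for every $r\ge5$ there exist a smooth unbounded domain, a smooth $\gamma$ with values in $[3/4,1]$, and a scalar classical solution with $f=0$ that satisfies Assumption~\ref{A} and whose output is nonconstant and independent of time. \hfill$\Box$
\end{theorem}

\noindent{\bf Proof of Theorem \ref{pde}:}
Let $\eta\ge0$ be Lipschitz with compact support in $\R^r$. The Divergence Theorem and the boundary condition give:
\[
\frac12\frac d{dt}\int_\Omega\eta^4y^TM^{-1}y\,d\xi=\int_\Omega\Big(\eta^4y^TM^{-1}g-\eta^4k|\nabla y|^2-4\eta^3k\sum_\ell y_\ell\nabla y_\ell\cdot\nabla\eta\Big)d\xi.
\]
The identities (\ref{ids}) hold at each point, with $\nabla y$ in place of $\nabla_ey$. Integrating in time and applying Young's inequality as in the derivation of (\ref{energy}), we obtain:
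\begin{equation}\label{pdeenergy}
\int_\Omega\eta^4k(T,\xi)^2d\xi\le KT\int_{\R^r}\eta^4d\xi+KT^2\int_{\R^r}|\nabla\eta|^4d\xi.
\end{equation}
Let $R=T^{1/4}$ and fix a center $\xi_0$. For $r\le3$, the choice $\eta=\min\{1,(2-|\xi-\xi_0|/R)_+\}$ yields:
\begin{equation}\label{ball}
\int_{\Omega\cap\{|\xi-\xi_0|\le R\}}k(T,\xi)^2d\xi\le KT^{1+r/4}.
\end{equation}
For $r=4$, the function $\eta=\min\{1,(1-2\log|\xi-\xi_0|/\log R)_+\}$ equals one on the unit ball around $\xi_0$, and makes the right-hand side of (\ref{pdeenergy}) at most $KT^{3/2}+KT^2(\log T)^{-3}$. In both cases, (\ref{grad}) follows from $\int_0^T|\nabla y|^2dt\le b\,k(T,\xi)$ and the Cauchy-Schwarz inequality.

To prove (\ref{point}), let $\varphi(\zeta)=\|y(\cdot,\zeta)-y(\cdot,\xi)\|_{L^2(0,T)}$. This function is Lipschitz on the ball in the statement, with $\varphi(\xi)=0$ and $|\nabla\varphi|^2\le b\,k(T,\cdot)$ almost everywhere. Morrey's inequality on that ball and (\ref{ball}) give $\varphi(\xi')^4\le K|\xi-\xi'|^{4-r}T^{1+r/4}$, which is (\ref{point}).

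For $r\ge5$, we take a continuous analogue of the barbell, the interior of a hyperboloid of one sheet:
\[
\Omega=\Big\{\xi:\ 4(\xi_1^2+\cdots+\xi_{r-1}^2)-\frac43\xi_r^2<1\Big\}.
\]
It is parameterized by the oblate spheroidal coordinates $\xi=(\sqrt{1+s^2}\,\zeta,\ sc)$, where $s\in\R$, $\zeta\in\R^{r-1}$, $|\zeta|<1/2$ and $c=\sqrt{1-|\zeta|^2}$. The vector $\partial_s\xi$ is orthogonal to every $\partial_{\zeta_j}\xi$ and tangent to the boundary. We choose:
\[
\gamma:=|\partial_s\xi|^2=\frac{s^2+c^2}{1+s^2}\in[3/4,1].
\]
The Gram matrix of the vectors $\partial_{\zeta_j}\xi$ is $(1+s^2)I+s^2\zeta\zeta^T/c^2$, so the volume element is $\gamma(1+s^2)^{(r-1)/2}c^{-1}\,ds\,d\zeta$. Let $B=C=1$ and:
\[
y=h(s):=\int_0^s(1+\tau^2)^{-(r-1)/6}d\tau,\qquad k=(1+t)\,h'(s)^2.
\]
The function $h$ is bounded because $r>4$, and it satisfies the Neumann condition because its gradient is parallel to $\partial_s\xi$. Finally,
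\[
\gamma|\nabla h|^2=(h')^2=\frac{\partial k}{\partial t},\qquad
\nabla\cdot(k\nabla h)=\frac{1+t}{\gamma(1+s^2)^{(r-1)/2}}\,\frac{\partial}{\partial s}\Big((1+s^2)^{(r-1)/2}(h')^3\Big)=0,
\]
so $(y,k)$ solves (\ref{rd}) with $f=0$. \hfill$\Box$

\end{document}
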